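\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Gradient Step or Newton Step: Which Boosted Trees Can Asynchronous Training Reproduce?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boosted trees are trained either with a gradient step or with a Newton step, the rule used by XGBoost. The authors of asynch-SGBDT asserted, without proof, that only the first can run asynchronously. We show that the two steps do differ when the task is to reproduce the serial model. Take the logistic loss, and fix the product of the step length $v$ and the number of trees. With gradient steps and best-fitting trees, $W$ workers reproduce the serial training scores with root mean square error $O(\sqrt{vW})$, on every dataset and under every schedule. This rate is sharp. With Newton steps, a single stale tree can raise the training loss by an absolute constant, however small $v$ is. Moreover, estimating the serial Newton loss within a constant is P-hard, even for stumps and under row sampling, while the same problem for the gradient step is in NC. Refreshing the Hessian only a fixed number of times restores stability.
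\end{abstract}

\begin{IEEEkeywords}
GBDT, XGBoost, asynchronous parallel, Newton step, P-hardness
\end{IEEEkeywords}

\section{Introduction}

A Gradient Boosting Decision Tree (GBDT) model is built one tree after another, and each tree is fitted to the errors of all earlier ones. Asynch-SGBDT, proposed by Cheng, Xia, Li and Zhang \cite{cheng}, breaks this chain. Workers build trees from targets that may be out of date, and a server adds the trees as they arrive. On a high-dimensional sparse dataset, their asynchronous loss curves nearly coincide with the serial one.

The same paper asserts that this freedom belongs to the gradient step alone, so that XGBoost \cite{xgb} has no asynchronous version. No argument is given, and the assertion looks doubtful. With a small step length, stale Hessians are as accurate as stale gradients. Both steps choose a tree by a discontinuous maximisation, so under both a stale target can produce an entirely different tree.

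We show that there is nevertheless a real difference. Under the gradient step, later trees compensate for a different choice. Under the Newton step, a tree can increase its own gain, and a different choice is then repeated and amplified. The amplifier can even be attached to an arbitrary polynomial-time computation. The obstacle therefore applies to every parallel algorithm.

This paper makes three contributions. (1) We give a sharp bound on the distance between asynchronous and serial gradient boosting. It does not depend on the dimension, the sparsity or the largest delay. (2) We prove that no such bound holds for the Newton step, even with two workers, and that its training loss is P-hard to approximate. (3) We show that a Newton step with infrequently refreshed Hessians is stable under asynchrony.

\section{Related Works and the Problem of the Newton Step}

The gradient step is due to Friedman \cite{friedman}, and the Newton step goes back to LogitBoost \cite{fht}. Serial convergence of Newton boosting is studied in \cite{sun,zoz}.

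The known lower bounds for parallel boosting \cite{long,karbasi,lyu,cunha} count rounds of calls to an adversarial weak learner. In that model, the trade-off between rounds and calls is essentially settled \cite{cunha}. These bounds do not cover an algorithm that reads the feature table, and they do not separate the two steps.

Small-step limits of boosting are known for linear learners \cite{esstafa} and for trees with softmax-randomised splits \cite{duchamps}. Bui \cite{bui} studies a parallel-in-time approximation of stochastic boosting for the squared loss, where the two steps coincide. Our upper bound concerns hard maximisation, the logistic loss and arbitrary delays.

We borrow several ideas. Monotone vector fields generate contracting flows \cite{brezis}. Comparing two solutions through their relative entropy is a method from conservation laws \cite{dafermos}. The third derivative of the logistic loss is bounded by the second \cite{bach}. The average delay is bounded by the number of workers \cite{koloskova}. Hessians are reused in \cite{doikov}. The trajectory of another learning algorithm, online gradient descent, is shown to encode hard computations in \cite{crw}.

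\textbf{Problem: Can parallel training follow the serial run?} We fix the total amount of shrinkage and let the step length become small. We ask whether asynchronous training, or any fast parallel method, then recovers the serial scores and the serial loss on all datasets. To our knowledge, the dependence of the answer on the type of step has not been studied.

\section{Background}

\subsection{Boosting and Its Two Steps}

A dataset has $N$ rows with labels $y_i\in\{0,1\}$. We identify trees and forests with their vectors of outputs on the rows. Put $\ip{a}{b}=\frac1N\sum_i a_ib_i$ and $\|a\|^2=\ip{a}{a}$. Scalar functions act coordinatewise. With $\phi(x)=\ln(1+e^x)$ and $\sigma=\phi'$, the logistic loss of the score vector $F$ is
\[
L(F)=\ip{1}{\phi(F)}-\ip{y}{F}.
\]
Our scores are log-odds, which are twice the scores of \cite{cheng}. We write $p=\sigma(F)$, $g=y-p$ and $h=p(1-p)$. Since $|g_i|\le1$, we have $|L(F)-L(\tilde F)|\le\|F-\tilde F\|$.

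Fix a family of allowed partitions of the rows into leaves. A tree is a vector that is constant on the leaves of one such partition. The two steps choose a \emph{best tree}, which maximises
\begin{align}
\text{gradient step:}\quad&2\ip{g}{f}-\ip{1}{f^2},\label{grad}\\
\text{Newton step:}\quad&2\ip{g}{f}-\ip{h}{f^2}.\label{newt}
\end{align}
The maximised quantity is called the gain. Rule \eqref{grad} is the least-squares fit to $g$, so its leaf values lie in $[-1,1]$. For rule \eqref{newt}, put $G(E)=\ip{g}{1_E}$ and $H(E)=\ip{h}{1_E}$. A leaf $E$ receives the value $G(E)/H(E)$ and contributes $G(E)^2/H(E)$ to the gain. Ties may be broken in any way.

A stump splits the rows on one feature. For stumps, the usual exhaustive split search returns a best tree.

\subsection{Asynchronous Schedules}

Training starts from $F_0=0$ and performs
\[
F_{t+1}=F_t+vf_t,\qquad 0\le t<T,
\]
where $f_t$ is built from $F_{k(t)}$ and $0\le k(t)\le t$. We call $S=vT$ the \emph{horizon} and $t-k(t)$ the delay. The serial run has $k(t)=t$. A schedule is \emph{ordered} if $k$ is nondecreasing.

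With $W$ workers, at most $W$ trees are pending at any moment. Each added tree delays at most $W-1$ others, so
\begin{equation}
\sum_{t<T}(t-k(t))\le (W-1)T.\label{delay}
\end{equation}

\subsection{Parallel Complexity}

NC is the class of problems solvable in polylogarithmic time with polynomially many processors. A P-hard problem is not in NC unless $\mathrm P=\mathrm{NC}$.

Given a graph on $1,\dots,n$, repeatedly choose the smallest vertex that is neither chosen nor adjacent to a chosen vertex. The result is the \emph{greedy independent set}. Cook \cite{cook} proved that deciding whether it contains vertex $n$ is P-complete.

\section{Main Idea: Self-Correction and Self-Reinforcement}

The second term of \eqref{grad} does not depend on the current scores. This alone makes the gradient step stable.

Let $\mathcal T\subset[-M,M]^N$ be any set of trees and $\Pi$ any bounded penalty on it. Define
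\[
\Gamma(f;F)=2\ip{y-\sigma(F)}{f}-\Pi(f).
\]
The \emph{deficit} of $f$ at $F$ is $\sup_{f'\in\mathcal T}\Gamma(f';F)-\Gamma(f;F)$. We compare two forests by the mean Kullback--Leibler divergence of their predictions,
\[
D(F,\tilde F)=\ip{1}{\phi(F)-\phi(\tilde F)-\sigma(\tilde F)(F-\tilde F)}.
\]

\begin{lemma}\label{stab}
Let $F(s)$ and $\tilde F(s)$, $0\le s\le S$, be continuous piecewise linear paths. Suppose that their derivatives lie in $\mathcal T$ and have deficits $\eps(s)$ at $F(s)$ and $\tilde\eps(s)$ at $\tilde F(s)$. Then $D(s)=D(F(s),\tilde F(s))$ satisfies
\[
D(S)\le e^{MS}\Big(D(0)+\frac12\int_0^S(\eps+\tilde\eps)\,ds\Big).
\]
\end{lemma}

\begin{proof}
Let $f,\tilde f$ be the derivatives. Add the inequalities $\Gamma(f;F)\ge\Gamma(\tilde f;F)-\eps$ and $\Gamma(\tilde f;\tilde F)\ge\Gamma(f;\tilde F)-\tilde\eps$. The penalties cancel, leaving
\[
\ip{p-\tilde p}{f-\tilde f}\le(\eps+\tilde\eps)/2.
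\]
With $\Delta=F-\tilde F$, differentiation gives
\[
D'=\ip{p-\tilde p}{f-\tilde f}+\ip{p-\tilde p-\tilde h\Delta}{\tilde f}.
\]
By Taylor's formula,
\begin{align*}
p-\tilde p-\tilde h\Delta&=\Delta^2\int_0^1(1-r)\,\phi'''(\tilde F+r\Delta)\,dr,\\
D&=\Big\langle\Delta^2,\int_0^1(1-r)\,\phi''(\tilde F+r\Delta)\,dr\Big\rangle.
\end{align*}
Since $|\phi'''|\le\phi''$, we get $D'\le(\eps+\tilde\eps)/2+MD$. Gronwall's inequality finishes the proof.
\end{proof}

We have $\phi''(x)\ge e^{-|x|}/4$. The formula for $D$ therefore also shows that
\begin{equation}
\|F-\tilde F\|^2\le8e^{S}D(F,\tilde F)\quad\text{on }[-S,S]^N.\label{rms}
\end{equation}

\textbf{Why the Newton step is different} In \eqref{newt} the penalty moves with the scores. Let $f^j,f^k$ be the Newton trees of two partitions. Differentiating $G^2/H$ shows that, as $F$ moves in the direction $f^k$, the gain of partition $j$ changes at the rate
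\begin{equation}
r_{jk}=-\big\langle hf^jf^k,\;2+(1-2p)f^j\big\rangle.\label{rate}
\end{equation}
For the gradient step the term $(1-2p)f^j$ is absent, and the matrix of rates is negative semidefinite.

Now take a leaf of positive rows, one quarter with $p=1/20$ and three quarters with $p=19/20$. Its Newton value is $110/19$. The two groups contribute to $r_{jj}$ in the proportion $-137:183$, and the sum is positive. Fitting this leaf lowers its Hessian fast enough to make it more attractive. Of two such leaves in a near tie, the one chosen first keeps winning.

\section{The Two Steps and Their Analyses}

\subsection{The Gradient Step}

Here $\mathcal T$ consists of the allowed trees with values in $[-1,1]$, and $\Pi(f)=\|f\|^2$.

\begin{theorem}\label{thm:grad}
Let $\tilde F_T$ be the result of a serial gradient run with best trees. Let $F_T$ be the result of a run with the same $v$ and $W$ workers, under any schedule. Suppose that the deficits of its trees $f_t\in\mathcal T$ at $F_{k(t)}$ have mean $\bar\eps$, so that $\bar\eps=0$ for best trees. Then, on every dataset,
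\begin{gather*}
D(F_T,\tilde F_T)\le\tfrac12Se^S(vW+\bar\eps),\\
|L(F_T)-L(\tilde F_T)|\le\|F_T-\tilde F_T\|\le2e^S\sqrt{S(vW+\bar\eps)}.
\end{gather*}
\end{theorem}

\begin{proof}
We keep a general bound $M$ for later use. Interpolate each run linearly, with $F(vt)=F_t$. Since $\sigma$ is $\frac14$-Lipschitz, the deficit of a fixed tree is $M$-Lipschitz in $F$ for the maximum norm. For $vt\le s<v(t+1)$, the deficit of $f_t$ at $F(s)$ thus exceeds its deficit at $F_{k(t)}$ by at most $M^2(s-vk(t))$. By \eqref{delay},
\begin{equation}
\int_0^S\eps\,ds\le S\big(\bar\eps+M^2v(W-\tfrac12)\big).\label{int}
\end{equation}
For the serial run the bound is $SM^2v/2$. Apply Lemma~\ref{stab} with $M=1$, and then \eqref{rms}.
\end{proof}

\textbf{Analysis: Sampling} Fix the schedule, and let the server keep each row with probability $R$ whenever it forms a target. Each worker returns a best tree for its sample, with value $0$ on empty leaves. Suppose that trees have at most $J$ leaves, drawn from a family $\mathcal E$ of sets.

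Weight the sampled rows by $1/R$, and let $X$ be the largest sampling error in $\ip{g}{1_E}$ or $\ip{1}{1_E}$ over $E\in\mathcal E$. Every gain changes by at most $3JX$, so the deficit is at most $6JX$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
\[
\mathbb E\,\bar\eps\le\frac{3J}{R}\sqrt{\frac{2\ln(4|\mathcal E|)}{N}}.
\]
Theorem~\ref{thm:grad} thus covers asynch-SGBDT with best trees on large datasets, whether or not they are sparse.

\textbf{Analysis: Scalability} At a fixed horizon, an error of $\epsilon$ permits on the order of $\epsilon^2/v$ workers. This order cannot be improved.

\begin{proposition}\label{sharp}
Let $S=1$, and let $W\ge36$ divide $T$. For some dataset and some schedule with $W$ workers, gradient boosting with best stumps has $\|F_T-\tilde F_T\|\ge\sqrt{vW}/14$.
\end{proposition}

The proof is in the Appendix.

\textbf{Analysis: Parallel Time} Lemma~\ref{stab} also compares runs with different step lengths.

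\begin{corollary}\label{nc}
Fix $S,\epsilon>0$ and put $K=\lceil9S^2e^{2S}/\epsilon^2\rceil$. For $T\ge K$ and $v=S/T$, the scores and the loss of serial gradient boosting with stumps can be computed within $\epsilon$ in NC. The scores are measured in $\|\cdot\|$.
\end{corollary}

\begin{proof}
Run $K$ serial steps of length $S/K$, each with deficit at most $S/K$. Such a stump is found in NC by evaluating all leaf sums to logarithmically many bits and taking a maximum. By \eqref{int}, Lemma~\ref{stab} and \eqref{rms}, the error is at most $3Se^S/\sqrt K$.
\end{proof}

\subsection{The Newton Step}

The next two theorems concern Newton boosting with best stumps on binary features. They hold with the same absolute constants $S>0$ and $L_-<L_+$, and with $v=S/T$. Both are proved in the Appendix.

\subsubsection{Special Case: Stale Trees}

\begin{theorem}\label{thm:stale}
Fix $\tau\ge1$. For every sufficiently large $T$ there is a dataset, of size polynomial in $T$, on which:

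(1) the serial run has $L(F_T)\le L_-$;

(2) every ordered schedule with delays at most $\tau$ and $k(1)=0$ has $L(F_T)\ge L_+$.
\end{theorem}

The condition $k(1)=0$ says that the first two trees are both built from the initial scores. It holds when two or more workers start together and take turns. It also holds when $f_1$ is the only stale tree of the whole run. By Theorem~\ref{thm:grad}, these schedules change the loss of the gradient step by only $O(\sqrt v)$.

\subsubsection{General Case: Any Parallel Algorithm}

\begin{theorem}\label{thm:hard}
Given a dataset and $T$ in unary, it is P-hard to distinguish whether the serial run has $L(F_T)\le L_-$ or $L(F_T)\ge L_+$.
\end{theorem}

Unless $\mathrm P=\mathrm{NC}$, no NC algorithm can therefore compute the serial Newton loss within $(L_+-L_-)/3$. The same is true of the scores, since the loss can be estimated from them in NC. The algorithm may read the whole dataset and need not build trees at all.

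\textbf{Analysis: Sampling and Regularisation} Both theorems remain true if a fixed constant $\lambda\ge0$ is added to the sum of the Hessians in each leaf, as in XGBoost. They also remain true under row sampling at any fixed rate $R>0$. The stated loss bounds then hold with probability tending to one as $T$ grows.

\subsection{A Newton Step for the Parameter Server}

The instability comes from the continual updating of the penalty, which suggests a repair. Restrict leaf values to $[-M,M]$, and divide training into $K$ periods separated by barriers. Within a period, use rule \eqref{newt} with the Hessian from the start of that period. Gradients are updated asynchronously as before.

\begin{corollary}\label{lazy}
If $vW\le1$, the serial run of this method and any run with $W$ workers and the same periods satisfy
\[
D(F_T,\tilde F_T)\le C\,(vW)^{2^{1-K}},
\]
where $C$ depends only on $M$, $S$ and $K$.
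\end{corollary}

\begin{proof}
Let $D_j$ be the divergence after period $j$, so $D_0=0$. In period $j$, measure deficits with the penalty of the serial run. The other run uses a different frozen Hessian, which adds at most $M^2\|h-\tilde h\|$ to its deficits. By Pinsker's inequality, $\|h-\tilde h\|\le\|p-\tilde p\|\le\sqrt{D_{j-1}}$. Lemma~\ref{stab} and \eqref{int} give
\[
D_j\le e^{MS}\Big(D_{j-1}+\tfrac12SM^2\big(vW+\sqrt{D_{j-1}}\big)\Big).
\]
The claim follows by induction.
\end{proof}

This method reproduces its own serial run, so it does not conflict with Theorem~\ref{thm:hard}.

\section{Conclusion}

The assertion of \cite{cheng} is correct when it is read as a statement about reproducing serial training. At a fixed horizon, the gradient step can be followed by many asynchronous workers, and for stumps it can be approximated in NC. The Newton step can be diverted by one stale tree and is P-hard to approximate.

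These are worst-case results, and the gap $L_+-L_-$ is small. They do not say that asynchronous Newton boosting fails to converge eventually. Theorem~\ref{thm:grad} covers deep greedy trees only through their deficit, and we do not know whether its exponential dependence on $S$ is necessary.

\section*{Appendix}

\subsection{Notation}

A \emph{cell} is a group of rows with identical features. Cell $i$ has a mass $m_i$, proportional to its number of rows, and a fraction $q_i$ of positive labels. We put $g_i=q_i-p_i$ and weight all sums by mass. In the Newton construction the masses add up to about $2$. This rescales all gains and the loss by a common factor and changes no tree.

We allow every sum $G(E)$ and $H(E)$ computed from $F_t$ to be altered by at most $v^{12}$. The \emph{winner at $t$} is the Newton stump selected from these sums. Thus $f_t$ is the winner at $k(t)$.

\subsection{Proof of Theorems \ref{thm:stale} and \ref{thm:hard}}

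We first build a fixed core dataset whose run reaches an exact tie between two branches with different losses. We then add very light cells that decide the tie.

\subsubsection{Step 1: the core}

Let $0<\mu\le1/60$. The core has seven cells, whose scores are described by a state $\theta=(u,w,a_1,a_2,a_3)$.
\begin{center}\small
\begin{tabular}{llll}
cell&mass&positive mass&score\\\hline
$B_0$&$1-3\mu$&$1/20-3\mu$&$w-u$\\
$B_1$&$\mu$&$\mu$&$w-u+a_1$\\
$B_2$&$\mu$&$\mu$&$w-u+a_2$\\
$B_3$&$\mu$&$\mu$&$w-u+a_3$\\
$C_0$&$1-6\mu$&$19/20-6\mu$&$w+u$\\
$C_1$&$3\mu$&$3\mu$&$w+u+a_1$\\
$C_2$&$3\mu$&$3\mu$&$w+u+a_2+a_3$
\end{tabular}
\end{center}
Feature $Z$ separates the $B$ cells from the $C$ cells. Three more features are the indicators of
\[
A_1=B_1\cup C_1,\quad A_2=B_2\cup C_2,\quad A_3=B_3\cup C_2.
\]
A stump on $Z$ with values $f_B,f_C$ moves $u$ at speed $(f_C-f_B)/2$ and $w$ at speed $(f_C+f_B)/2$. A stump on $A_k$ with values $f_{\rm in},f_{\rm out}$ moves $a_k$ at speed $f_{\rm in}-f_{\rm out}$ and $w$ at speed $f_{\rm out}$.

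Let $\Gamma_0(\theta)$ be the core gain of $Z$, and $\Gamma_k(\theta)$ that of $A_k$. Gains and leaf values are smooth in $\theta$. Whenever $a=0$, the three features $A_k$ have equal gains and equal leaf values.

At $\theta=(u,0,0,0,0)$, put $p=\sigma(u)$ and $h=p(1-p)$. The stump on $Z$ has $f_C=-f_B=z(u)$, where $z(u)=(19/20-p)/h$. The total residual is zero, $G(A_k)=\mu(3-2p)$ and $H(A_k)=4\mu h$. With $\xi=\sqrt{\mu/(8-16\mu)}$, this gives
\[
\Gamma_0=\frac{2(19/20-p)^2}{h},\qquad\Gamma_k=\frac{2\xi^2(3-2p)^2}{h}.
\]
For $1/2\le p\le19/20$, the difference $\Gamma_0-\Gamma_k$ is a positive smooth multiple of $19/20-p-\xi(3-2p)$. It is positive at first and has one simple zero, at
\[
p^*=\sigma(u^*)=\frac{19}{20}-\frac{11\xi}{10(1-2\xi)}.
\]
Let $\theta^*=(u^*,0,0,0,0)$, and let $\Gamma^*$ be the common gain there. The solution of $u'=z(u)$, $u(0)=0$, reaches $u^*$ at a finite time $S^*$ and with positive speed.

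\subsubsection{Step 2: the rates at the tie}

Let $\mu\to0$. At $\theta^*$, the values of $Z$ are $O(\sqrt\mu)$. For $A_k$ we have $f_{\rm out}=O(\mu)$ and $f_{\rm in}\to\nu=110/19$. Also $h_i\to19/400$, and $1-2p_i$ tends to $9/10$ on the $B$ cells and to $-9/10$ on the $C$ cells. Put $\rho=\mu\nu^2/400$.

Apply \eqref{rate} with $j,k\ge1$. Up to $o(\mu)$, a $B$ cell in $A_j\cap A_k$ contributes $-19\rho(2+99/19)=-137\rho$. A $C$ cell there contributes $-57\rho(2-99/19)=183\rho$. The other cells contribute $O(\mu^2)$.

The rates $r_{0k}$ and $r_{k0}$ are $O(\mu^{3/2})$. Finally, $r_{00}=-(2+o(1))\Gamma^*$ and $\Gamma^*=(76+o(1))\rho$. Hence
\begin{equation}
\frac{(r_{jk})_{j,k=0}^3}{\rho}\longrightarrow
\begin{pmatrix}
-152&0&0&0\\
0&46&0&0\\
0&0&46&183\\
0&0&183&46
\end{pmatrix}.\label{matrix}
\end{equation}

Fix a small rational $\mu$ and a closed ball $U$ around $\theta^*$ such that, throughout $U$, each $r_{jk}/\rho$ is within $1$ of its limit. Choose $\delta>0$ so that $S=S^*+\delta$ is rational. Take it so small that $\delta$ times the largest speed of a core stump on $U$ is less than half the radius of $U$.

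These are absolute constants. From now on $T$ is large and $v=S/T$. The constants in $O(\cdot)$, and the positive constants denoted by $c$, depend only on $\tau$. All schedules are ordered, with delays at most $\tau$.

\subsubsection{Step 3: the light cells}

Take a graph with at most $2T$ vertices, numbered from $1$. Assume that at least $T$ of them are isolated and that all degrees are at most $T-2$. We add \emph{light} cells of mass $\eta=v^8$, so that each vertex $j$ \emph{owns} exactly $T$ of them:
\begin{itemize}
\item one cell for each edge at $j$, shared with the other endpoint, with $q=1/2$;
\item one priority cell, with $q=1/2-jv^3$;
\item private cells with $q=1/2$, which make up the number.
\end{itemize}
One further light cell without an owner is permitted.

Replace $Z$ by a copy $Z_j$ for each vertex. On the core, $Z_j$ agrees with $Z$. It puts the cells owned by $j$ on the $C$ side and all other light cells on the $B$ side.

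Two light cells $\alpha,\beta$ will be specified in Step 6. Add $\alpha$ to $A_1$, and add $\beta$ to $A_2$ and $A_3$. No other light cell belongs to any $A_k$.

The light cells have total mass $O(v^6)$. On bounded sets of states, the core Hessian of every leaf is bounded below. Consider any feature, let $\Gamma$ be its core gain, and let $f_i$ be the core value of the leaf containing cell $i$. Expanding $G^2/H$ to first order shows that the computed gain is
\begin{equation}
\Gamma+\eta\sum_{i\text{ light}}(2g_if_i-h_if_i^2)+O(\eta v^4).\label{expand}
\end{equation}
The error term includes the permitted alterations. In particular, computed gains are within $O(v^6)$ of the core gains. The same holds for leaf values.

Put $\chi_e(x)=2\sigma(x)+e\sigma'(x)$. Moving cell $i$ from a leaf of value $f'$ to one of value $f$ changes its summand in \eqref{expand} by
\begin{equation}
(f-f')\big(2q_i-\chi_{f+f'}(F_i)\big),\label{move}
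\end{equation}
where $F_i$ is the score of the cell.

\subsubsection{Step 4: before the tie}

As long as only copies of $Z$ have been added, $a=0$. In that case $f_B+f_C=O(|w|)$, so the discrete Gronwall inequality gives $w=O(v^6)$. The coordinate $u$ follows Euler's scheme for $u'=z(u)$, with an error of $O(v^2)$ per step, and so stays within $O(v)$ of the solution.

Let $t^*$ be the first time at which the winner is not a copy of $Z$. The zero in Step 1 is simple, so
\[
vt^*=S^*+O(v),\qquad\theta_{t^*}=\theta^*+O(v).
\]

During this phase $f_C-f_B\ge c$. Every light cell has score $w-u$ plus a \emph{lift}. Adding $Z_j$ increases the lift of each cell owned by $j$ by at least $cv$, and leaves other lifts unchanged. Call a vertex \emph{fresh} if none of its cells has been lifted. Some isolated vertex is always fresh.

By \eqref{expand} and \eqref{move}, the gain of $Z_j$ is a term independent of $j$, plus
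\[
-\eta(f_C-f_B)\Big(2jv^3+\sum_{i\text{ owned by }j}\chi_{f_B+f_C}(F_i)+O(v^4)\Big).
\]
Here $\chi'_{f_B+f_C}\ge\sigma'\ge c$ on the bounded range of scores. All fresh vertices have the same sum, and every other vertex has a sum larger by at least $cv$. The terms $2jv^3$ are $O(v^2)$ and are spaced $2v^3$ apart. Therefore
\begin{equation}
\text{the best copy is that of the smallest fresh vertex.}\label{fresh}
\end{equation}
Each copy is thus added at most $\tau+1$ times, and all lifts are $O(v)$.

\subsubsection{Step 5: after the tie}

By the choice of $\delta$, the state stays in $U$ for $t^*\le t\le T$. A tree of type $k\in\{0,1,2,3\}$ added at such a time was built at a state within $O(v)$ of the current one. It changes $\Gamma_j$ by $vr_{jk}+O(v^2)$. Since it was a winner, it lowers the core loss by
\begin{equation}
v\Gamma_k+O(v^2)=v\max_j\Gamma_j+O(v^2).\label{drop}
\end{equation}

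At $t^*$ we have $\Gamma_k-\Gamma_0\ge-O(v^6)$ for $k\ge1$. By \eqref{matrix}, each copy of $Z$ that still arrives raises this difference by at least $cv$. Let $t^\circ$ be the first step at which some $A_k$ is added. Then no copy wins at any time in $[t^*,t^\circ]$, and $t^\circ\le t^*+\tau$. As the schedule is ordered, $k(t)\ge t^*$ for all $t\ge t^\circ$.

At the times in $[t^*,t^\circ]$ we still have $a=0$, so the light cells decide among the $A_k$. At $\theta^*$ we have $f_{\rm in}>|f_{\rm out}|$ and $\sigma(-u^*)<1/2$. Hence the constant
\[
\kappa=\chi'_{f_{\rm in}+f_{\rm out}}(-u^*),
\]
with the leaf values taken at $\theta^*$, is positive. By \eqref{expand} and \eqref{move}, the gain of $A_1$ minus that of $A_2$ or $A_3$ equals $\eta(f_{\rm in}-f_{\rm out})(Y+O(v^2))$, where
\begin{equation}
Y=2(q_\alpha-q_\beta)+\kappa(F_\beta-F_\alpha).\label{switch}
\end{equation}
Let $\Lambda$ be the core loss at $\theta^*$ minus $\Gamma^*\delta$.

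\emph{Slow branch: $Y\ge cv$ throughout $[t^*,t^\circ]$.} Then $A_1$ wins at these times. By \eqref{matrix}, adding $A_1$ raises $\Gamma_1-\Gamma_j$ by at least $cv$ for every $j\ne1$. This exceeds the $O(v^6)$ effect of the light cells. By induction, all trees from step $t^\circ$ onwards use $A_1$. Consequently
\[
\max_j\Gamma_j\le\Gamma^*+47\rho(vt-S^*)+O(v).
\]
Summing \eqref{drop}, the final core loss is at least $\Lambda-\frac{47}{2}\rho\delta^2-O(v)$.

\emph{Fast branch: $Y\le-cv$ throughout $[t^*,t^\circ]$.} Then $A_2$ or $A_3$ wins at these times. Adding either raises $(\Gamma_2+\Gamma_3)/2$ by at least $113\rho v$. It raises $\Gamma_0$ and $\Gamma_1$ by at most $2\rho v$. By induction, all trees from step $t^\circ$ onwards use $A_2$ or $A_3$, and
\[
\max_j\Gamma_j\ge\Gamma^*+113\rho(vt-S^*)-O(v).
\]
The final core loss is at most $\Lambda-\frac{113}{2}\rho\delta^2+O(v)$.

The normalised loss $L$ is half the core loss, up to $O(v^6)$. Define
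\[
L_+=\tfrac12(\Lambda-24\rho\delta^2),\qquad L_-=\tfrac12(\Lambda-56\rho\delta^2).
\]
For large $T$, the slow branch ends with $L\ge L_+$ and the fast branch with $L\le L_-$.

\subsubsection{Step 6: choosing the branch}

\emph{Theorem \ref{thm:stale}.} Use $T$ isolated vertices. Let $\beta$ be a private cell of vertex $1$. Fix a rational $\kappa'$ with $3.6\kappa<\kappa'<7.2\kappa$. Let $\alpha$ be the cell without an owner, with $q_\alpha=(1-\kappa'v)/2$. It is never lifted.

By \eqref{fresh}, $Z_1$ wins at time $0$ and never again. Since $z(0)=1.8$, each use of this stump lifts $\beta$ by $3.6v+O(v^2)$. The serial run uses it once, so $Y\le-cv$ and the fast branch follows. A schedule with $k(1)=0$ uses it at least twice, so $Y\ge cv$ and the slow branch follows.

\emph{Theorem \ref{thm:hard}.} Given a graph on $1,\dots,n$, add a vertex $n+1$ adjacent only to $n$, followed by $T$ isolated vertices. Take $T$ to be a large constant multiple of $n$, so that $T\ge n+2$ and $t^*>n+1$. Let $\alpha$ be a private cell of $n$, and $\beta$ a private cell of $n+1$.

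In the serial run, a vertex is fresh exactly when neither it nor a neighbour has been used. By \eqref{fresh}, the run lists the greedy independent set in increasing order. Exactly one of $n$ and $n+1$ is used, within the first $n+1$ steps.

If $n$ is in the set, only $\alpha$ is lifted among the two cells, and \eqref{switch} gives $Y\le-cv$. Otherwise only $\beta$ is lifted, and $Y\ge cv$. So $L(F_T)\le L_-$ in the first case and $L(F_T)\ge L_+$ in the second.

\subsubsection{Step 7: rows, sampling and regularisation}

All masses and positive masses are rational, with a common denominator equal to a constant times $T^{11}$. Represent one unit of mass by $N_0\ge v^{-25}$ rows, where $N_0$ is a suitable constant times $T^{25}$. The resulting table has polynomial size and can be written from the graph in logarithmic space. Cook's theorem now gives P-hardness.

A regularisation constant $\lambda$ alters each $H(E)$ by $\lambda/N_0\le v^{12}$. Under sampling at rate $R$, weight the sampled rows by $1/R$. Conditionally on $F_t$, Hoeffding's inequality shows that a given leaf sum is altered by more than $v^{12}/2$ with probability at most $2\exp(-cR^2/v)$. A run involves $O(T^2)$ sums. With probability tending to one, all alterations are therefore within the allowance made at the start. \hfill$\square$

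\subsection{Proof of Proposition \ref{sharp}}

Let $y$ be uniform. Independently, let $\zeta_1,\dots,\zeta_T$ be independent signs with mean $1/2$. The features are $x_j=(2y-1)\zeta_j$. The dataset lists all outcomes in proportion to their probabilities.

Consider a serial run with step length $v'\le1$, horizon $1$ and at most $T$ steps. At $F=\sum_jb_jx_j$, put $m=\sum_jb_j\zeta_j$. The gradient stump on feature $j$ is $e_jx_j$, where $e_j=\mathbb E[\zeta_j\sigma(-m)]$, and its gain is $e_j^2$. Every unused feature has $e_j=\bar e:=\frac12\mathbb E\,\sigma(-m)$.

Suppose that $0<b_j\le1/2$. Then $e_j<\bar e$, because $\sigma(-m)$ is decreasing in $\zeta_j$. Also $e_j>0$, because $\zeta_j=1$ is three times as likely as $\zeta_j=-1$, while flipping $\zeta_j$ changes $\sigma(-m)$ by a factor of at most $e^{2b_j}<3$.

By induction, each step takes an unused feature and gives it the coefficient $v'\bar e\le v'/2$. Thus $|m|\le1/2$ and $\bar e\ge1/6$. The final coefficient vector has Euclidean norm between $\sqrt{v'}/6$ and $\sqrt{v'}/2$.

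Now let the $W$ workers repeatedly read the same scores and return the same stump. This is the serial run with $v'=vW$. Its coefficient vector is at distance at least $\sqrt{vW}/6-\sqrt v/2\ge\sqrt{vW}/12$ from that of the run with $v'=v$. The $\zeta_j$ are independent with variance $3/4$, so
\[
\|F_T-\tilde F_T\|\ge\frac{\sqrt3}{2}\cdot\frac{\sqrt{vW}}{12}\ge\frac{\sqrt{vW}}{14}.\qquad\square
\]

\end{document}
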